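# How Many Skip Connections Does a ReLU Network Need to Realize Almost All Activation Patterns?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $N$ neurons has at most $2^N$ linear regions. By Cover's theorem, a shallow network with $d$ inputs attains almost all of this number only up to $N\approx 2d$, whereas a densely connected network attains it for every $N$. We determine what happens in between. If each neuron reads the input and at most $k$ other neurons, then the best wiring realizes almost all activation patterns up to $N\approx\kappa_k d$, where $2^k\le\kappa_k\le 2^{k+1}$ and $\kappa_k/2^k\to1$. More generally, the fan-ins must satisfy an asymptotic form of Kraft's inequality. As $N/d$ grows, the least number of connections per neuron agrees, up to a vanishing error, with the least average depth of $N$ leaves in a forest of $d$ binary trees. Sliding windows attain this optimum. We also extend Schläfli's bound on hyperplane arrangements to networks on arbitrary acyclic graphs.

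## 1 Introduction

The number of linear regions is a standard measure of the expressiveness of a ReLU network. Xie, Chen and Li (2020) extended the histogram bounds on this number to networks with skip connections. They observed that such bounds assume that each new neuron cuts every existing region. They suggested that skip connections, and dense connections in particular, help by raising the share of regions that are really cut. They called this *partition efficiency* and supported the suggestion with two special cases.

We ask what efficiency costs: **how many connections between neurons are needed for the network to have almost all of the $2^N$ possible regions?** The contributions of this paper are the following.

- We prove an upper bound for every acyclic wiring. The number of regions is at most the number of vertex sets with at most $d$ sinks.
- We construct networks in which every neuron reads a short window of its predecessors. Together, these results show that attaining half of $2^N$ takes $N\log_2(N/d)+O(N)$ connections, uniformly in $N\ge d\ge1$.
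- We find the sharp constant. In high dimension, the capacity at fan-in $k$ is $(1+o_k(1))2^kd$ neurons. This determines the optimal number of connections per neuron up to an error that vanishes as $N/d$ grows.

## 2 Related work and preliminaries

### 2.1 Related work

Schläfli's bound $\sum_{j\le d}\binom Nj$ is exact for one hidden layer (see Zaslavsky, 1975), and it yields the threshold $N=2d$ of Cover (1965). For deep networks, Montúfar et al. (2014) and Telgarsky (2015) construct exponentially many regions by folding. Upper bounds were developed by Raghu et al. (2017), Serra et al. (2018), Hinz and van de Geer (2019), Xie et al. (2020) and Hinz (2021). Cai et al. (2023) adapt them to randomly pruned layers through the ranks of the weight matrices. Fan et al. (2023) show that links inside a layer increase the number of pieces. Joyce and Verschelde (2025) count regions of networks with skip connections experimentally.

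Sparse versions of DenseNet (Huang et al., 2017) have been studied empirically. Hu et al. (2017) connect layers whose distance is a power of two, and compare this with connecting the nearest layers. Hess (2018) uses sliding windows. We know of no earlier result that optimizes the number of regions over all wirings of a given fan-in or size.

Our proofs use several classical ideas: deletion and restriction of hyperplanes, the moment curve, counting by switchings, and the sampling argument of Clarkson and Shor (1989). We also use the upper bound theorem of McMullen (1970).

### 2.2 Notations, definitions and properties

A *wiring* $G$ is a directed graph on $[N]=\{1,\dots,N\}$ whose edges go from smaller to larger vertices. It has $E$ edges, called *connections*. We write $I(t)$ for the set of parents of $t$ and call $|I(t)|$ its *fan-in*. A network on $G$ with $d$ inputs is given by

$$u_t(x)=p_t(x)+\sum_{i\in I(t)}a_{ti}h_i(x),\qquad h_t=\max(u_t,0),$$

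where each $p_t:\mathbb R^d\to\mathbb R$ is affine. The output is a linear combination of all the $h_t$.

Thus every neuron may read the input, as in Proposition 9 of Xie et al. (2020), and only connections between neurons are counted. All our upper bounds on regions remain valid if some input or output weights are forced to be zero.

**Definition 1.** A point $x$ *realizes* the pattern $\{t:u_t(x)>0\}$. Let $R(G,d)$ be the largest number of patterns realized by a network on $G$ with $d$ inputs, and put $\rho(G,d)=R(G,d)/2^N$.

If neuron $t$ splits a fraction $\eta_t$ of the patterns of its predecessors, then the network realizes a fraction $\prod_t(1+\eta_t)/2$ of all patterns. So $\rho$ measures the accumulated partition efficiency.

For $S\subseteq[N]$, define affine functions recursively by

$$u_t^S=p_t+\sum_{i\in I(t)\cap S}a_{ti}u_i^S .$$

The function $u_t^S$ depends only on $S\cap[t-1]$, and it equals $u_t$ wherever $S$ is realized. A *sink* of $S$ is an element of $S$ with no child in $S$. A *linear region* is a maximal connected open set on which the output is affine.

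**Proposition 1.**

(a) $R(G,d)$ is attained by a network in which each realized pattern occurs at a point where no $u_t$ vanishes. This property survives small perturbations of the parameters.

(b) $R(G,d)$ is also the largest number of linear regions of a network on $G$.

(c) If $[N]$ is split into intervals that induce the wirings $G_1,\dots,G_m$, then $\rho(G,d)\le\prod_j\rho(G_j,d)$.

**Definition 2.** A sequence of pairs $(G,d)$ is *efficient with ratio* $\alpha\in(0,\infty)$ if $d\to\infty$, $N/d\to\alpha$ and $\rho(G,d)\to1$. The *capacity* $\kappa_k$ is the supremum of the ratios of efficient sequences with all fan-ins at most $k$. The *cost* $\mathcal E(\alpha)$ is the infimum of $\liminf E/N$ over efficient sequences with ratio $\alpha$.

Cover's theorem says that $\kappa_0=2$.

## 3 Main results

All proofs are in Appendix A.1.

### 3.1 An upper bound for every wiring

Let $\Sigma_d(G)$ be the number of sets $S\subseteq[N]$ with at most $d$ sinks.

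**Theorem 1.** For every wiring, $R(G,d)\le\Sigma_d(G)$.

Without connections, every element of a set is a sink, and this is Schläfli's bound. In general, let $o(v)$ be the number of children of $v$. The expected number of sinks of a uniformly random set is

$$\mu(G)=\sum_v2^{-o(v)-1}\ \ge\ N2^{-E/N-1},$$

where the inequality follows from convexity. The number of sinks need not be concentrated, but its mean still controls $\rho$.

**Theorem 2.** For every wiring,

$$\rho(G,d)\le\frac{d+1}{\mu(G)+1}\qquad\text{and}\qquad\rho(G,d)\le2^{-\lfloor\mu(G)/(2d+2)\rfloor}.$$

### 3.2 The optimal number of connections

Let $\tau:[N]\to[N]$ be nondecreasing with $\tau(i)\ge i$. The associated *window wiring* has an edge $i\to t$ exactly when $i<t\le\tau(i)$. The choice $\tau(i)=\min(i+k,N)$ gives the sliding window $W_{N,k}$. A sink $i$ is *early* if $\tau(i)<N$.

**Theorem 3.** On every window wiring $G$ there is a network with $d$ inputs that realizes all sets with at most $(d-1)/2$ early sinks. Moreover:

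(a) Let $\mu'$ be the expected number of early sinks of a uniformly random set. Then $\rho(G,d)\ge1-2\mu'/d$. If $\mu'<d/2$, then also $\rho(G,d)\ge1-\mu'/(d/2-\mu')^2$.

(b) $R(G,1)=\Sigma_1(G)$.

Theorems 2 and 3 give, for all $N$, $k$ and $d$,

$$1-\frac{N}{2^kd}\ \le\ \rho(W_{N,k},d)\ \le\ \max_{G:\,E\le kN}\rho(G,d)\ \le\ \frac{2^{k+1}(d+1)}{N}. \tag{1}$$

Hence, for $N\ge d$, the least number of connections with $\rho\ge1/2$ is $N\log_2(N/d)+O(N)$.

The construction spends two input dimensions on each sink, while Theorem 1 charges only one. The next theorem shows that, for large fan-in, the construction is the side that is sharp.

**Theorem 4.** For every $\varepsilon\in(0,1]$ and every integer $c\ge0$ there is $k_0=k_0(\varepsilon,c)$ with the following property. If $k\ge k_0$, then every efficient sequence satisfies, for all large $d$,

$$\sum_{t:\ |I(t)|\le k+c}2^{-\max(|I(t)|,\,k)}\ \le\ (1+\varepsilon)\,d .$$

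This is an asymptotic form of the inequality $\sum_t2^{-k_t}\le d$ of Kraft (1949) for the leaf depths $k_t$ of a forest of $d$ binary trees. If such a forest has $\alpha d$ leaves, its least possible average leaf depth is

$$\Lambda(\alpha)=j+2-\frac{2^{j+1}}{\alpha},\qquad j=\lfloor\log_2\alpha\rfloor .$$

This lies between $\log_2\alpha$ and $\log_2\alpha+0.087$. We can now answer the question.

**Theorem 5.**

(a) For every $k\ge0$ we have $2^k\le\kappa_k\le2^{k+1}$, and $\kappa_k/2^k\to1$ as $k\to\infty$.

(b) For every $\alpha\ge1$ we have $\log_2\alpha-1\le\mathcal E(\alpha)\le\Lambda(\alpha)$, and $\Lambda(\alpha)-\mathcal E(\alpha)\to0$ as $\alpha\to\infty$.

Realizing *every* pattern is far more expensive.

**Proposition 2.** The least number of connections with $R(G,d)=2^N$ is that of $d$ disjoint cliques of nearly equal size, namely $N^2/(2d)+O(N)$. With fan-in at most $k$, the value $2^N$ can be attained if and only if $N\le(k+1)d$.

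### 3.3 Comparison with other bounds

The histogram bounds track the dimension of the image of each region. If the input is concatenated to every layer, this dimension never drops. They then give $\prod_l\sum_{j\le d}\binom{n_l}{j}$, which equals $2^N$ whenever all widths $n_l$ are at most $d$, whatever the wiring. Theorem 2 improves on this by a factor exponential in $N$ when $d$ and $E/N$ are bounded.

For scalar input, Theorem 3(b) gives the exact value $R(W_{N,k},1)=1+\sum_{t\le N}z_t$, where $z_t=1+z_{t-1}+\dots+z_{t-k}$ and $z_t=0$ for $t\le0$. For ten layers of one neuron, the comparison is as follows.

| Window length $k$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| Histogram bound | 1024 | 1024 | 1024 | 1024 | 1024 | 1024 |
| Theorem 1 (attained) | 56 | 365 | 710 | 895 | 975 | 1024 |

### 3.4 Application to common network structures

**Wide layers.** Efficient networks need not have depth $N$. Take $L$ layers of width $n\le d/4$, and let each neuron read its own channel in the previous $k=\lceil\log_2L\rceil$ layers. Listing the neurons channel by channel gives a window wiring with $\mu'\le n(1+L2^{-k-1})\le3d/8$. Theorem 3(a) yields $\rho\ge1-24/d$.

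**Exponentially spaced connections.** Join $i$ to $t$ when $t-i$ is a power of two, as in a Log-DenseNet with one neuron per layer. This also uses about $N\log_2N$ connections. However, every interval of length $3d+1$ contains $d+1$ pairwise non-adjacent vertices, spaced three apart. By Theorem 1 and Proposition 1(c), $\rho$ is exponentially small in $N$ for fixed $d$.

## 4 Discussion

The threshold has a simple explanation. A neuron with $k$ parents finds all of them inactive in a fraction $2^{-k}$ of the patterns. It then sees only the input, so the folding done by earlier neurons is of no use to it. Theorem 4 says that the input dimension must pay for these events at an average rate of one dimension each, however the connections are arranged.

The sharp constant is a double limit: first $d\to\infty$, and then $k\to\infty$ or $\alpha\to\infty$. For a fixed $k\ge1$ we have not determined $\kappa_k$ exactly. Our results also concern the best choice of weights, and the construction uses very large ones. They make no prediction about trained accuracy. Indeed, Hu et al. (2017) report better accuracy with exponential spacing than with nearest layers.

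## 5 Conclusion

Skip connections raise partition efficiency, as Xie et al. (2020) suggested, and the gain can be measured sharply. Each additional connection per neuron asymptotically doubles the number of neurons that can be used at almost full efficiency. Sliding windows of length about $\log_2(N/d)$ are asymptotically optimal among all wirings.

## A Appendix

### A.1 Proofs

#### A.1.1 The proof of Proposition 1

(a) Take an optimal network and one point for each of its patterns. Lower the bias of neuron $t$ by $\xi^{N+1-t}$. At the chosen points, $u_t$ changes by $-\xi^{N+1-t}(1+O(\xi))$. For small $\xi>0$, positive values stay positive and all others become negative. These strict inequalities survive small perturbations, and by optimality no further patterns appear.

(b) The points realizing a pattern form a convex set on which the output is affine. Each linear region contains the nonempty interior of such a set, so there are at most $R(G,d)$ regions.

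Conversely, take the network from (a) and two realized patterns that first differ at $t$. On one of them $h_t$ is zero, and on the other it is a nonzero affine function. Generic output weights therefore give distinct affine functions on all the patterns, each on a nonempty open set.

(c) Once the pattern on the earlier intervals is fixed, their neurons are affine in $x$. They can be absorbed into the functions $p_t$ of the next interval. ∎

From now on, in proofs of upper bounds, we use a network as in (a) and realizing points at which no $u_t$ vanishes.

#### A.1.2 The proof of Theorem 1

For $0\le m\le N$ and $K\subseteq\{m+1,\dots,N\}$, let $\mathcal A(m,K)$ be the family of sets $S\subseteq[m]$ for which some $x$ satisfies

$$u_v^S(x)>0\ \ (v\in S),\qquad u_v^S(x)<0\ \ (v\in[m]\setminus S),\qquad u_t^{S\cup K}(x)=0\ \ (t\text{ a sink of }K).$$

We claim that, for $m\ge1$,

$$|\mathcal A(m,K)|\le|\mathcal A(m-1,K)|+|\mathcal A(m-1,K\cup\{m\})|. \tag{2}$$

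Suppose first that $m$ has a child in $K$. Then $K$ and $K\cup\{m\}$ have the same sinks. Let $S\in\mathcal A(m,K)$. If $m\notin S$, then $S\in\mathcal A(m-1,K)$. If $m\in S$, then $S\setminus\{m\}\in\mathcal A(m-1,K\cup\{m\})$. This proves (2).

Suppose now that $m$ has no child in $K$. By induction on $t\in K$, the function $u_t^{S\cup K}$ does not depend on whether $m\in S$. So $S\mapsto S\setminus\{m\}$ maps $\mathcal A(m,K)$ into $\mathcal A(m-1,K)$. If $S'$ has two preimages, then $u_m^{S'}$ takes both signs on the convex set of points witnessing $S'\in\mathcal A(m-1,K)$. It therefore vanishes at one of these points. The sinks of $K\cup\{m\}$ are $m$ and the sinks of $K$, so $S'\in\mathcal A(m-1,K\cup\{m\})$. This again proves (2).

Iterating (2) gives

$$R(G,d)=|\mathcal A(N,\emptyset)|\le\sum_{K\subseteq[N]}|\mathcal A(0,K)|.$$

The term for $K$ is $1$ if the equations $u_t^K(x)=0$, taken over the sinks of $K$, have a common solution. Otherwise it is $0$. The gradients of the $u_t^K$ do not depend on the biases, and their constant terms are an invertible triangular linear function of the biases. After a generic perturbation of the biases, no such system with more than $d$ equations is solvable. ∎

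#### A.1.3 The proof of Theorem 2

Let $G_m$ be the wiring induced on $[m]$. Choose $m$ to maximize $\mu^*=\mu(G_m)$. Let $X$ be the number of sinks of a uniformly random $K\subseteq[m]$, and put $q=\Pr(X\le d)$. By Proposition 1(c) and Theorem 1,

$$\rho(G,d)\le\rho(G_m,d)\le q .$$

Reveal $K$ from $m$ downwards. Whether $v$ is a sink is known as soon as $v$ is revealed. Suppose that the $(d+1)$-st sink is found at $v$. Every remaining sink is also a sink of $K\cap[v-1]$, which is still uniformly random. So the conditional expected number of remaining sinks is at most $\mu(G_{v-1})\le\mu^*$. Hence

$$\mu^*=\mathbb EX\le qd+(1-q)(d+1+\mu^*).$$

This rearranges to $q\le(d+1)/(\mu^*+1)$. Since $\mu^*\ge\mu(G)$, the first inequality follows.

For the second, give $v$ the weight $2^{-o(v)-1}\le1/2$. Greedily cut off $\lfloor\mu(G)/(2d+2)\rfloor$ intervals, each of weight between $2d+1$ and $2d+2$. Passing to an induced wiring can only increase these weights, so each interval has $\rho\le1/2$. Now apply Proposition 1(c). ∎

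#### A.1.4 The proof of Theorem 3

For $x\in\mathbb R^d$ let $q_x(z)=z^d+x_dz^{d-1}+\dots+x_1$. We use the network

$$u_t(x)=q_x(t)-M^{N+2-t}\sum_{i\in I(t)}h_i(x).$$

There are finitely many patterns. So it suffices to show that each $S$ with $g\le(d-1)/2$ early sinks is realized for all large $M$.

For $i\in S$, let $i^+=N+1$ if $i$ is a sink. Otherwise let $i^+$ be the next element of $S$, which is then a child of $i$. Thus $S$ splits into consecutive directed paths. The $j$-th path runs from a start $s_j$ to a sink $t_j$, and $\tau(t_j)<s_{j+1}$. As $\tau$ is nondecreasing, a vertex that has any parent in $S$ has its immediate predecessor in $S$ as a parent.

Choose $x^0$ so that $q_{x^0}$ has a simple root at each of the following points:

- each start $s_j$;
- $\tau(t_j)+\frac12$ for each early sink $t_j$;
- $N+1$, if $S$ is empty or its last sink is early.

These are $2g+1\le d$ roots, and we put the remaining roots at $0$. Then $q_{x^0}$ is positive at every element of $S$ other than a start. It is negative at every vertex outside $S$ that has no parent in $S$.

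We look for a point at which $h_i=M^{i^+-N-2}y_i$ for $i\in S$, with $y_i=1$ at the sinks. This requires

$$M^{t^+-N-2}y_t=q_x(t)-\sum_{i\in I(t)\cap S}M^{i^+-t}y_i\qquad(t\in S). \tag{3}$$

This is a linear system in $x$ and the remaining $y_i$. In the sum we have $i^+\le t$, with equality only for the immediate predecessor of $t$. As $M\to\infty$, the coefficients converge to those of the system

$$q_x(s_j)=0\ \text{ for all }j,\qquad y_i=q_x(i^+)\ \text{ for all non-sinks }i\in S .$$

The limit system has full row rank, by the Vandermonde determinant. It has a solution with $x=x^0$ and all $y_i>0$. Hence, for large $M$, system (3) has solutions converging to this one.

For $t\notin S$, consider the right side of (3). If $t$ has no parent in $S$, it tends to $q_{x^0}(t)<0$. Otherwise the immediate predecessor $i$ of $t$ in $S$ is a parent with $i^+>t$, so it tends to $-\infty$. By induction on $t$, the network takes the prescribed values at $x$, and so it realizes $S$.

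(a) The events "$i$ is a sink" and "$i'$ is a sink", for $i<i'$, are disjoint if $i'\le\tau(i)$ and independent otherwise. So the number $g$ of early sinks has mean $\mu'$ and variance at most $\mu'$. A set that is not realized has $g\ge d/2$. Apply the inequalities of Markov and Chebyshev.

(b) The sets with exactly one sink are the directed paths. Let $K$ be a path ending at $t$. In the wiring induced on $[t]$, neither $K$ nor $K\setminus\{t\}$ has an early sink. The argument above applies to the first $t$ neurons with the same weights, so both sets are realized there. Thus neuron $t$ adds at least one pattern for each path ending at $t$. Summing over $t$ gives $R(G,1)\ge\Sigma_1(G)$, and Theorem 1 gives equality. ∎

#### A.1.5 The proof of Theorem 4

The idea is to attach a preferred sign to certain affine functions of the input. A neuron with a single active source of signal often forces its function to have the preferred sign. A neuron with none can force the opposite sign, but this is about $k$ times rarer. So a realizing point must violate a sparse set of inequalities while satisfying almost all the others. The following lemma shows that few sets can be violated in this way.

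**Lemma 1.** Let $\psi_1,\dots,\psi_m$ be affine functions on $\mathbb R^d$. The number of sets of size at most $w$ that have the form $\{j:\psi_j(x)\le0\}$ is at most

$$2^{2d+w+1}\binom{m+d+1}{\lfloor d/2\rfloor}.$$

*Proof.* This is the argument of Clarkson and Shor. Choose one point for each such set. Lower the functions slightly so that none vanishes at these points. Enclose the points in a large simplex, and perturb everything into general position. Each set now belongs to a bounded cell, and this cell has a vertex at which at most $w$ functions are negative. Each vertex lies in at most $2^d$ cells.

Keep each function independently with probability $1/2$. Consider the polytope of points of the simplex at which all kept functions are nonnegative. A vertex as above is a vertex of this polytope with probability at least $2^{-d-w}$. By the upper bound theorem, a $d$-polytope with at most $n$ facets has at most $2\binom n{\lfloor d/2\rfloor}$ vertices. Taking expectations with $n=m+d+1$ proves the lemma. ∎

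**Setting.** Let $V$ be the set of neurons with fan-in at most $k+c$. We may assume that all edge weights are nonzero.

If $t\in V$ has fewer than $k$ parents, give it new *dummy* parents until it has $k$. Dummies come first in the order and do not belong to $V$. Each has no parents, a single child, weight zero and value $h_i=0$. A subset of the enlarged vertex set counts as realized if its restriction to the neurons is realized. This does not change the realized fraction.

Now $k\le|I(t)|\le k+c$ for all $t\in V$, and the sum in the theorem is

$$\lambda=\sum_{t\in V}2^{-|I(t)|}.$$

Suppose that $\lambda>(1+\varepsilon)d$ along a subsequence. All constants below depend only on $\varepsilon$ and $c$. We take $k$ large in terms of these constants, and then let $d\to\infty$. Note that $|V|2^{-k}\le2^c\lambda$.

Let $Y$ be a uniformly random vertex set, and put

$$Z=\{t\in V:I(t)\cap Y=\emptyset\}.$$

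Then $\mathbb E|Z|=\lambda$ and $\mathbb E|Z\cap Y|=\lambda/2$.

Let $t\in V$, and suppose that its $j$-th largest parent $v$ is in $V$. None of the $j$ largest parents of $t$ is a parent of $v$. Therefore

$$|I(v)\setminus I(t)|\ge j-c. \tag{4}$$

**Step 1: non-adjacent elements of $Z$ rarely share a parent.** Let $m_i$ be the largest number of disjoint pairs of non-adjacent children of $i$ in $Z$. We claim that for each fixed $\eta>0$, if $k$ and then $d$ are large,

$$\mathbb E\sum_im_i\le\eta k\lambda. \tag{5}$$

Let $D=\{t\in V:|I(t)\cap Y|=1\}$, so that $\mathbb E|D|\le2k\lambda$. Let $\mathcal M$ be a largest family of disjoint pairs in $D$, each pair being non-adjacent and having the same parent in $Y$. For $i\notin Y$, the children of $i$ in $Z(Y)$ are exactly its children in $D(Y\cup\{i\})$. Hence $\mathbb E\sum_im_i=\mathbb E|\mathcal M|$.

Condition on $Y\cap I(t)$. A parent $v\in V$ of $t$ with $|I(v)\setminus I(t)|=n$ lies in $D$ with probability at most $(n+1)2^{-n}$. By (4), the expected number of parents of $t$ in $D$ is at most $c+3$.

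Fix an integer $b$. Obtain $\mathcal M'$ from $\mathcal M$ by deleting the pairs in which a member has more than $b$ parents in $D$. By Markov's inequality,

$$\mathbb E|\mathcal M|\le\mathbb E|\mathcal M'|+2(c+3)k\lambda/b .$$

Mark each vertex independently with probability $1/2$. Proceeding in increasing order, call $t\in V$ *hidden* if it is marked, has no hidden parent, and has exactly one parent in $Y$. This procedure never looks at whether a hidden vertex belongs to $Y$. So, given the marks, the hidden set and the membership of all other vertices, the hidden vertices belong to $Y$ independently with probability $1/2$.

Using only this given information, form as many disjoint pairs as possible of hidden vertices with the same parent in $Y$. Let $H$ be their number. Hidden vertices lie in $D$. So both members of a pair of $\mathcal M'$ are hidden if both are marked and none of their parents in $D$ is marked. These requirements are compatible because the members are non-adjacent. Hence

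$$\mathbb EH\ge4^{-b-1}\,\mathbb E|\mathcal M'| .$$

Consider a hidden pair $t,t'$ with common parent $i\in Y$, which cannot be a dummy. If $x$ realizes $Y$, then

$$\frac{u_t(x)}{a_{ti}}-\frac{u_{t'}(x)}{a_{t'i}}=\frac{p_t(x)}{a_{ti}}-\frac{p_{t'}(x)}{a_{t'i}} .$$

The right side is a fixed affine function. Knowing whether it is positive excludes one of the four patterns on $\{t,t'\}$. By Schläfli's bound, the conditional probability that $Y$ is realized is therefore at most

$$(3/4)^H\sum_{j\le d}\binom Hj .$$

For $H\ge20d$ this is at most $(3/4)^H(eH/d)^d\le e^{-d}$. Since $\rho\to1$, it follows that $\Pr(H\ge20d)\to0$. As $H\le N$ and $N/d$ is bounded, $\mathbb EH\le21d\le21\lambda$ for large $d$. Thus

$$\mathbb E|\mathcal M|\le21\cdot4^{b+1}\lambda+2(c+3)k\lambda/b .$$

Choosing $b$ and then $k$ large proves (5).

**Step 2: preferred signs.** Put $\delta=\varepsilon/48$, and fix an integer $\ell\ge0$ with $(\ell+c+2)2^{-\ell-1}\le\delta$. For $t\in V$, call a parent $v$ *close* to $t$ if $v\in V$ and $|I(v)\setminus I(t)|\le\ell$. Let $J(t)$ be the set of close parents, and put

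$$F(t)=I(t)\setminus J(t),\qquad B(t)=\{t\}\cup J(t)\cup\bigcup_{v\in J(t)}\bigl(I(v)\setminus I(t)\bigr).$$

By (4), $|J(t)|\le\ell+c$. Hence $|B(t)|\le\beta:=1+(\ell+c)(\ell+1)$.

For $A\subseteq J(t)$, let $P(t,A)$ be the set of all parents of vertices of $A\cup\{t\}$. Then $P(t,A)\subseteq F(t)\cup B(t)$.

Suppose that $x$ realizes $X$, that $A=X\cap J(t)$, and that $P(t,A)\cap X\subseteq A\cup\{i\}$ for some $i\in F(t)$. Substituting along $A\cup\{t\}$ gives

$$u_t(x)=u_t^A(x)+\gamma(t,A,i)\,h_i(x), \tag{6}$$

where the number $\gamma(t,A,i)$ depends only on $t$, $A$, $i$ and the weights. If $P(t,A)\cap X=A$, the last term vanishes.

Choose a *preferred sign* $s(t,A)\in\{\pm1\}$ such that $s(t,A)\gamma(t,A,i)\le0$ for at least half of the $i\in F(t)$. Call these $i$ *good* for $(t,A)$. The *sign of $t$ in $X$* is $+1$ if $t\in X$, and $-1$ otherwise.

Call $t\in V$ a *guard* of $X$ if, with $A=X\cap J(t)$, both of the following hold:

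- the sign of $t$ in $X$ is $s(t,A)$;
- $P(t,A)\cap X=A\cup\{i\}$ for a good $i$.

The guard *fails* at a point $x$ if $s(t,A)\,u_t^A(x)\le0$. By (6), no guard of $X$ fails at a point realizing $X$.

**Step 3: many separated neurons have the wrong sign.** Let $S$ be a uniformly random vertex set. Define $Y$ from $S$, in increasing order of the vertices, as follows.

- If $t\in V$ has no parent in $Y$, put $t\in Y$ exactly when its sign in $S$ is $-s(t,S\cap J(t))$.
- For every other vertex $t$, put $t\in Y$ exactly when $t\in S$.

This map is a bijection. So $Y$ is uniform and (5) applies to it. Also $S\triangle Y\subseteq Z$.

Put $Q=2^c\beta/\delta$. Let $T$ be the set of $t\in Z\cap Y$ with the following properties.

1. Every parent of $t$ in $Z$ is close to $t$.
2. Fewer than $k/10$ parents of $t$ have a child in $Z\setminus\{t\}$ that is not adjacent to $t$.
3. Every vertex of $Z$ that is a parent of a vertex of $J(t)$ shares at least $k/2$ parents with $t$.
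4. The vertex $t$ lies in at most $Q$ of the sets $B(t')$.

We show that imposing these properties in turn removes, each time, at most $\delta\lambda$ elements of $Z$ in expectation.

For property 1, condition on $t\in Z$. A parent $v\in V$ then lies in $Z$ with probability $2^{-|I(v)\setminus I(t)|}$. By (4), the property fails with probability at most

$$\sum_{j\ge1}2^{-\max(\ell+1,\,j-c)}=(\ell+c+2)2^{-\ell-1}\le\delta .$$

For property 2, fix $i$ and a family of $m_i$ pairs as in Step 1. The unpaired children of $i$ in $Z$ are pairwise adjacent. At most $\ell+c+1$ of them have property 1, because the largest of these has all the others as close parents. So at most $(\ell+c+3)m_i$ children of $i$ in $Z$ have property 1 and are non-adjacent to another child of $i$ in $Z$. Summing over $i$ and using (5), the expected loss is at most $10(\ell+c+3)\eta\lambda$. We choose $\eta$ so that this is at most $\delta\lambda$.

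For property 3, there are at most $(\ell+c)(k+c)$ vertices of $V$ to consider. One that shares fewer than $k/2$ parents with $t$ lies in $Z$ with probability at most $2^{-k/2}$, given $t\in Z$. The total is at most $\delta$ for large $k$.

Property 4 fails for at most $\beta|V|/Q$ vertices, and each lies in $Z$ with probability at most $2^{-k}$.

Therefore

$$\mathbb E|T|\ge(\tfrac12-4\delta)\lambda. \tag{7}$$

For $t\in T$, write $A_t=S\cap J(t)$ and $P_t=P(t,A_t)$. We claim that

$$A_t\subseteq Z,\qquad P_t\cap Y=\emptyset,\qquad P_t\cap S=A_t. \tag{8}$$

If a parent of a vertex of $Z$ belongs to $S$, then it lies in $S\setminus Y\subseteq Z$. So the parents of $t$ in $S$ lie in $Z$, and by property 1 they are exactly $A_t$. This gives the first two statements. Now let $v\in S$ be a parent of a vertex of $A_t$. Then $v\in Z$, and by properties 3 and 2 it is adjacent to $t$. It is therefore a parent of $t$, so $v\in A_t$. This proves (8).

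Let $L_t$ be the set of $i$ that are good for $(t,A_t)$ and whose children in $Z\setminus\{t\}$ are all adjacent to $t$. For large $k$,

$$|L_t|\ge(k-\ell-c)/2-k/10\ge k/3 .$$

We claim that

$$L_t\cap P_{t'}=\emptyset\qquad\text{for distinct }t,t'\in T. \tag{9}$$

The vertices $t$ and $t'$ are not adjacent, since both lie in $Z\cap Y$. Suppose that $i\in L_t$ is a parent of some $v\in A_{t'}\cup\{t'\}$. By (8), $v\in Z\setminus\{t\}$, so $v$ is adjacent to $t$. Hence $v\ne t'$, and so $v$ is close to $t'$.

The vertex $t\in Y$ cannot be a parent of $v\in Z$. So $v$ is a parent of $t$, and it is close to $t$ by property 1. Then $t$ and $t'$ share at least $k-2\ell$ parents, which contradicts property 2. This proves (9). In particular, the sets $L_t$ are disjoint.

**Step 4: switching.** Choose $i_t\in L_t$ for each $t\in T$, and put

$$\widehat S=(S\triangle T)\cup\{i_t:t\in T\}.$$

By (8) and (9), the sets $S$ and $\widehat S$ differ within $P_t$ exactly at $i_t$. The sign of $t$ is $-s(t,A_t)$ in $S$, and so it is $s(t,A_t)$ in $\widehat S$. Thus every $t\in T$ is a guard of $\widehat S$.

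The vertex $i_t$ is the only element of $F(t)\cap\widehat S$. Hence **the pair $(\widehat S,T)$ determines both $S$ and all the choices $i_t$.**

Suppose that $x$ realizes $S$. By (6) and (8), every guard $t\in T$ of $\widehat S$ fails at $x$. We now bound the total number of guards of $\widehat S$ that fail at $x$. Put

$$U=\{t\in V:|F(t)\cap(Y\setminus Z)|\le1\},\qquad U_0=\{t\in U:F(t)\cap Z\ne\emptyset\}.$$

These sets depend only on $S$. Since $Y\setminus Z=S\setminus Z\subseteq\widehat S$, every guard of $\widehat S$ lies in $U$.

Let $t'\notin U_0$ be a guard of $\widehat S$ such that $S$ and $\widehat S$ agree on $B(t')$. Then $t'$ has the same sign, and the same set $A$ of active close parents, in both patterns. Also $P(t',A)\cap S\subseteq P(t',A)\cap\widehat S$, because $S\setminus\widehat S\subseteq T\subseteq Z$ and $F(t')\cap Z=\emptyset$. By (6), the guard $t'$ does not fail at $x$.

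Using property 4, the number of failing guards is therefore at most

$$|U_0|+Q|T|+\#\{t'\in U:B(t')\text{ contains some }i_t\}.$$

If the $i_t$ are chosen uniformly at random, each vertex is chosen with probability at most $3/k$. So the last term has mean at most $3\beta|U|/k$. Consequently there are at least $\frac12(k/3)^{|T|}$ choices for which the number of failing guards is at most

$$|U_0|+Q|T|+6\beta|U|/k. \tag{10}$$

**Step 5: the sizes of $U$ and $U_0$.** Let $t\in U_0$, and let $v$ be the largest element of $F(t)\cap Z$. Suppose that $j$ elements of $F(t)$ exceed $v$. At most one of them lies in $Y$. For fixed $v$, this event has probability $(j+1)2^{-j}$ and is independent of the event $v\in Z$. Hence

$$\mathbb E|U_0|\le|V|2^{-k}\sum_{j\ge0}(j+1)2^{-j}\le2^{c+2}\lambda .$$

A vertex $t\in U\setminus U_0$ satisfies $|F(t)\cap Y|\le1$. Hence

$$\mathbb E|U\setminus U_0|\le(k+c+1)2^{\ell+c}\lambda .$$

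By (7), there is therefore a constant $\theta>0$ such that the variable

$$\Xi=|T|-\theta\bigl(|U_0|+|U|/k\bigr)$$

has mean at least $(\frac12-5\delta)\lambda$. Call $S$ *rich* if $\Xi\ge(\frac12-6\delta)\lambda$. Since $\Xi\le N$, we have

$$\Pr(S\text{ is rich})\ge\delta\lambda/N\ge\delta d/N, \tag{11}$$

which stays bounded away from zero as $d\to\infty$. A rich set with $|T|=r$ satisfies

$$r\ge(1+\varepsilon/2)\,d/2,\qquad|U_0|\le r/\theta,\qquad|U|\le kr/\theta .$$

In particular, (10) is at most $C_1r$ for a constant $C_1$.

**Step 6: double counting.** Fix $r\ge(1+\varepsilon/2)d/2$. By Step 4, each realized rich set with $|T|=r$ produces at least $\frac12(k/3)^r$ pairs $(\widehat S,T)$ with the following properties:

- $\widehat S$ has at most $kr/\theta$ guards;
- at some point, at most $C_1r$ guards of $\widehat S$ fail, and these include $T$.

Different sets $S$ produce different pairs.

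The guards and their affine functions are determined by $\widehat S$. So, by Lemma 1, a given $\widehat S$ occurs in at most

$$2^{C_1r}\cdot2^{2d+C_1r+1}\binom{\lfloor kr/\theta\rfloor+d+1}{\lfloor d/2\rfloor}\le C_2^{\,r}\,k^{d/2}$$

such pairs. Here we used $d\le2r$ and $\binom nj\le k^j(1+1/k)^n\le k^je^{n/k}$. Since $r-d/2\ge\varepsilon r/3$, it follows that

$$\Pr(S\text{ is realized and rich, and }|T|=r)\le2(3C_2)^rk^{d/2-r}\le\bigl(6C_2k^{-\varepsilon/3}\bigr)^r .$$

For large $k$ this is at most $2^{-r}$. Summing over $r\ge d/2$ shows that $S$ is both realized and rich with probability tending to zero. By (11), this contradicts $\rho\to1$. ∎

#### A.1.6 The proof of Theorem 5

In an efficient sequence, Theorem 2 gives $N2^{-E/N-1}\le(1+o(1))d$. Hence $\kappa_k\le2^{k+1}$ and $\mathcal E(\alpha)\ge\log_2\alpha-1$.

(a) The wiring $W_{N,k}$ has $\mu'\le N2^{-k-1}$. By Theorem 3(a), it is efficient at every ratio below $2^k$. Theorem 4 with $c=0$ gives $\kappa_k\le(1+\varepsilon)2^k$ for all $k\ge k_0(\varepsilon,0)$.

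(b) Let $j=\lfloor\log_2\alpha\rfloor$, and take any $\vartheta$ with $2-2^{j+1}/\alpha<\vartheta<1$. Put $\tau(i)=\min(i+j,N)$ for $i\le(1-\vartheta)N$, and $\tau(i)=\min(i+j+1,N)$ otherwise. Then $E/N\le j+\vartheta+o(1)$, and

$$\limsup\mu'/d\le\alpha2^{-j-1}(1-\vartheta/2)<1/2 .$$

By Theorem 3(a), this sequence is efficient. Letting $\vartheta$ decrease gives $\mathcal E(\alpha)\le\Lambda(\alpha)$.

For the converse, fix $\varepsilon$ and $c$. Put $k=j+1-c$, and let $\alpha$ be so large that $k\ge k_0(\varepsilon,c)$. In an efficient sequence with ratio $\alpha$, write $n_t=\max(|I(t)|,k)$.

Every integer $n$ satisfies $n\ge j+2-2^{j+1-n}$. Use this when $|I(t)|\le j+1$, and use $n_t\ge j+2$ otherwise. For large $d$, Theorem 4 gives

$$\sum_tn_t\ge(j+2)N-2^{j+1}(1+\varepsilon)d .$$

Let $k_1=k_0(1,0)$. Applying Theorem 4 with $\varepsilon=1$ and $c=0$ at each of the finitely many values $\max(i,k_1)$, we get

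$$\sum_t\bigl(n_t-|I(t)|\bigr)=\sum_{i=0}^{k-1}\#\{t:|I(t)|\le i\}\le\sum_{i=0}^{k-1}2^{\max(i,k_1)+1}d\le\bigl(2^{k+1}+k_12^{k_1+1}\bigr)d .$$

Subtracting and dividing by $N$ yields

$$\mathcal E(\alpha)\ge\Lambda(\alpha)-2\varepsilon-2^{2-c}-k_12^{k_1+1}/\alpha .$$

Let $\alpha\to\infty$, and then let $\varepsilon\to0$ and $c\to\infty$. ∎

#### A.1.7 The proof of Proposition 2

Every element of an independent set is a sink of that set. So, by Theorem 1, $R(G,d)=2^N$ implies that $G$ has no independent set of size $d+1$. Turán's theorem (1941) states that, among graphs with this property, a union of $d$ disjoint cliques whose sizes differ by at most one has the fewest edges. If all fan-ins are at most $k$, then greedy colouring splits $[N]$ into $k+1$ independent sets, and so $N\le(k+1)d$.

Conversely, a clique is a window wiring with no early sinks. By Theorem 3, it realizes all its patterns with one input. Give each of the $d$ cliques its own input coordinate. The resulting network realizes all $2^N$ patterns, and its fan-ins are at most $k$ when $N\le(k+1)d$. ∎
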